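# Approximate Completion of Well-Conditioned Nonnegative Tensors by Block Coordinate Descent from $O(n\log n)$ Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate descent (BCD) is widely used to complete nonnegative tensors, but its general convergence theory stops at critical points. This paper gives conditions under which it approximately recovers the tensor itself. The target is an $N$-way $n\times\cdots\times n$ tensor with $q$ incoherent nonnegative components, observed at $m$ uniformly random entries with bounded unbiased noise. It is fitted by penalized least squares, using an overparameterized CANDECOMP/PARAFAC (CP) model with signed factors. Suppose first that all true factor matrices are well conditioned, their columns overlap, and the mean entry is bounded below. Then prox-linear BCD, with continuation in the penalty weight and small random perturbations, reaches any fixed mean squared error from $O(n\log n)$ entries. A CP model with tied columns needs only one well-conditioned factor matrix. For this model, with $m\gtrsim n\log n$ and suitable width and penalty weight, every second-order critical point has mean squared error $O(\sqrt{n/m})$, and BCD converges to such a point from almost every start. Both results hold with high probability over the sample, with constants depending on $N$, $q$, and the conditioning and incoherence parameters.

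**Key words.** block coordinate descent, nonnegative tensor completion, second-order critical point, overparameterization, continuation

**AMS subject classifications.** 15A69, 15A83, 65K05, 90C26

## 1. Introduction

This paper studies the problem

$$
\min_x\ F_\lambda(x)\equiv\frac1{2m}\sum_{t=1}^m\big(X(\mathbf i_t)-y_t\big)^2+\frac{\lambda}{pr}\sum_{j=1}^r|x_j|^p,\qquad X=X(x)=\frac1r\sum_{j=1}^r\Phi(x_j),\tag{1.1}
$$

whose purpose is to estimate a tensor $M$ indexed by $[n]^N$, where $N\ge3$ and $n\ge2$. The observations $(\mathbf i_t,y_t)$ are independent and identically distributed, with $\mathbf i_t$ uniform, $y_t\in[0,1]$, and $\mathbb E[y_t\mid\mathbf i_t]=M(\mathbf i_t)$.

Vectors in $\mathbb R^n$ and tensors are regarded as functions of a uniformly random index. Thus $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_s$ are defined by averages, and the all-ones vector $\mathbf 1$ has norm one. We write $\|\cdot\|=\|\cdot\|_2$, so $\|X-M\|^2$ is the mean squared error over all entries.

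Each *unit* $x_j$ is a list of vectors in $\mathbb R^n$. We set $p=4N$ and $|x_j|^p=\sum_{v\in x_j}\|v\|_p^p$. With $\circ$ denoting the outer product, two choices of $\Phi$ are considered:

$$
\textit{Plain}:\quad \Phi(x_j)=v_{j1}\circ\cdots\circ v_{jN};\tag{1.2a}
$$

$$
\textit{Tied}:\quad \Phi(x_j)=\sum_{S\subset\{3,\dots,N\}}a_{jS}\circ b_j\circ g_{j3}^S\circ\cdots\circ g_{jN}^S.\tag{1.2b}
$$

In (1.2b), the unit consists of the vectors $a_{jS}$, the vector $b_j$, and vectors $g_{j3},\dots,g_{jN}$ of mean zero. We put $g^S_{jl}=g_{jl}$ if $l\in S$ and $g^S_{jl}=\mathbf 1$ otherwise. For $N=3$, a tied unit has the form $a\circ b\circ\mathbf 1+a'\circ b\circ g$. Model (1.2a) is the ordinary CP model, while (1.2b) is a CP model in which some columns are repeated or fixed.

Let the block $x_{(l)}$ collect all variables in mode $l$. Denote the first term of (1.1) by $f$ and the penalty on block $l$ by $h_l$. Since $f$ is a convex quadratic in each block, (1.1) is a regularized block multiconvex problem in the sense of Xu and Yin [20]. We use their prox-linear update with a constant step and no extrapolation:

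$$
x_{(l)}\leftarrow\operatorname*{argmin}_z\ \nabla_lf(x)^\top z+\frac L2\|z-x_{(l)}\|_F^2+h_l(z).\tag{1.3}
$$

Here $\|\cdot\|_F$ is the unnormalized Euclidean norm. Gradients, Hessians, and Lebesgue measure are taken in the linear space of admissible parameters.

---

**Algorithm 1.** Prox-linear BCD for (1.1).

1. Choose a starting point $x$ and a constant $L>0$.
2. For $l=1,\dots,N$, update $x_{(l)}$ by (1.3).
3. Repeat step 2.

---

Convergence of the whole sequence to a critical point was established in [20]; see also [4]. The experiments in [20] show much more: randomly initialized BCD recovers nonnegative tensors from 10% of their entries, in cases where nuclear norm minimization fails. Convergence to a critical point does not explain this. For matrices, local methods are justified by the absence of spurious local minima [9]. For general incoherent tensors, the guarantees for nonconvex methods in [6, 13, 19] use a specially constructed initial estimate and about $n^{3/2}$ entries when $N=3$. For order $N$, spectral methods use about $n^{N/2}$ entries [15], and there is evidence that this is a computational barrier [3].

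Nonnegativity is known to help specially designed estimators. Bugg, Chen, and Aswani [5] obtain mean squared error $O(\sqrt{n/m})$ without conditioning assumptions, by solving a problem that is NP-hard in general. The closest result is that of Yu and Xi [21], who obtain entrywise guarantees from $n^{1+\kappa}$ entries for any $\kappa>0$. They average the tensor against known vectors, such as $\mathbf 1$, and apply a nearest neighbor method to the resulting matrices. Thus nearly linear sample size is already known to be attainable under nondegeneracy conditions. Our question is whether local minimization of the least squares objective attains it.

Overparameterized and Tucker models of fully observed tensors are analyzed in [2, 7, 18]. The optimality criterion of [10] applies to general convex losses, but it concerns local minima with a vanishing component. For $N\ge3$, local minimality at such points cannot be decided from two derivatives.

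### 1.1. Contributions

We give recovery guarantees for local minimization of (1.1) from $O(n\log n)$ entries, for every fixed order and rank. No spectral initialization is used, and the number of units needed for a fixed accuracy does not depend on $n$. To our knowledge, these are the first guarantees of this kind beyond rank one.

For the tied model, incoherence and one well-conditioned factor matrix imply that *every* approximate second-order critical point is close to $M$ (Theorem 2.3). For fixed $N$, the constants are polynomial in the rank and the conditioning and incoherence parameters.

The plain model does have bad second-order critical points. We show that continuation in $\lambda$ avoids them when all factor matrices are well conditioned, their columns overlap, and the mean entry is bounded below (Theorem 2.5). Theorem 3.2 transfers both results to BCD.

Recovery is approximate. Nonnegativity is assumed of the true factors and is not imposed on the fitted ones, so the results do not cover the sign-constrained algorithm tested in [20]; see Remark 2.3.

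Several ideas come from earlier work. Lemma 2.2 is a quantitative relative of the neuron-splitting condition of [8, 14]. Contraction against $\mathbf 1$ is taken from [21]. The induction in Theorem 2.3 resembles the staircase mechanism of [1]. The avoidance of strict saddles follows [11, 12].

### 1.2. Organization

Section 2 analyzes the second-order critical points of both models. Section 3 derives the guarantees for BCD, and section 4 discusses what remains open. Two proofs are deferred to Appendix A.

## 2. Landscape analysis

We use the following assumptions, in which $\mu\ge1$ and $0<\sigma\le1$.

**Assumption 1.** $M=\sum_{i=1}^q u_{1i}\circ\cdots\circ u_{Ni}$, where the vectors $u_{li}$ are nonzero and nonnegative and satisfy $\|u_{li}\|_p\le\mu\|u_{li}\|_1$. With $\Gamma_l$ denoting the Gram matrix of the vectors $u_{li}/\|u_{li}\|$, $i=1,\dots,q$, we have $\Gamma_1\succeq\sigma^2I$.

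**Assumption 2.** For every $l$, $\Gamma_l\succeq\sigma^2I$ and all entries of $\Gamma_l$ are at least $\sigma$. The mean entry of $M$ is at least $\sigma$.

*Remark 2.1.* Suppose the factor entries are drawn independently from a fixed, bounded, nonconstant, nonnegative distribution, and $M$ is scaled by a constant so that $M\le1$. For fixed $q$, each $\Gamma_l$ tends to a matrix with unit diagonal and a common off-diagonal entry in $(0,1)$. Hence both assumptions hold with constants independent of $n$, with probability tending to one.

We call $x$ a *second-order $\lambda$-point* if, for every direction $v$,

$$
|DF_\lambda(x)v|\le\lambda\|v\|_*,\qquad D^2F_\lambda(x)[v,v]\ge-\lambda\|v\|_*^2,\tag{2.1}
$$

where $\|v\|_*=\|v\|_F/\sqrt{nr}$. A *second-order critical point*, meaning one with zero gradient and positive semidefinite Hessian, satisfies (2.1).

Throughout, $\mathbb E_m$ is the average over the sample, and

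$$
R=M-X,\qquad W^p=\frac1r\sum_j|x_j|^p,\qquad V=1+W.
$$

Minkowski's inequality gives

$$
\frac1r\sum_j(V+|x_j|)^k\le(2V)^k,\qquad 1\le k\le p.\tag{2.2}
$$

In sections 2.1 and 2.2, $C$ denotes constants depending only on $N$.

### 2.1. Preliminary results

We first compare sample averages with averages over all entries. We then use this comparison to extract information about $R$ from the Hessian.

For a tensor $Z$, let $\|Z\|_\pi$ be the infimum of $\sum_k\prod_l\|z_{kl}\|_p$ over all representations $Z=\sum_kz_{k1}\circ\cdots\circ z_{kN}$. Note that $\|Z\|\le\|Z\|_\pi$. The next lemma is proved in Appendix A.

**Lemma 2.1 (sampling).** *There is $C_0=C_0(N)$ such that, if $m\ge C_0n\log n$, then with probability at least $1-1/n$,*

$$
|\mathbb E_m[ZZ']-\langle Z,Z'\rangle|\le\delta\|Z\|_\pi\|Z'\|_\pi,\qquad|\mathbb E_m[yZ]-\langle M,Z\rangle|\le\delta\|Z\|_\pi\tag{2.3}
$$

*for all tensors $Z,Z'$, where $\delta=C_0\sqrt{n/m}$.*

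The rest of this section is deterministic. We assume (2.3) and

$$
\max(\delta,1/r)\le\lambda\le1.\tag{2.4}
$$

Put $\hat R(Z)=\mathbb E_m[(y-X)Z]$. By (2.2), $\|X\|_\pi\le CV^N$, and therefore

$$
|\hat R(Z)-\langle R,Z\rangle|\le C\lambda V^N\|Z\|_\pi.\tag{2.5}
$$

Every unit enters $X$ with weight $1/r$. When one unit is perturbed, the Gauss–Newton part of the Hessian carries the factor $1/r^2$, whereas the residual part carries only $1/r$. This yields the key estimate.

**Lemma 2.2 (two-mode residuals are small).** *Assume (2.3) and (2.4), and let $x$ be a second-order $\lambda$-point of either model. Let $\alpha,\beta$ be admissible perturbations of two vectors of $x_j$ that belong to different modes, and let $Z=D^2\Phi(x_j)[\alpha,\beta]$. Then*

$$
|\langle R,Z\rangle|\le C\lambda(V+|x_j|)^{p-2}\|\alpha\|_p\|\beta\|_p.
$$

*Proof.* We may assume $\|\alpha\|_p=\|\beta\|_p=1$. Let $z,z'$ be the two perturbed vectors, and let $v=(\alpha,\pm\beta)$, with all other variables unchanged. Since $\Phi$ is affine in each vector,

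$$
rD^2F_\lambda(x)[v,v]=\frac1r\mathbb E_m\big[(D\Phi(x_j)v)^2\big]\mp2\hat R(Z)+\lambda(p-1)\big(\langle z^{p-2},\alpha^2\rangle+\langle z'^{\,p-2},\beta^2\rangle\big),
$$

where powers are entrywise. The left side is at least $-2\lambda$ by (2.1).

By (2.3) and (2.4), the first term on the right is at most

$$
2\lambda\|D\Phi(x_j)v\|_\pi^2\le C\lambda(1+|x_j|)^{2N-2}.
$$

By Hölder's inequality, the last term is at most $2\lambda(p-1)|x_j|^{p-2}$. Using both signs, we get $|\hat R(Z)|\le C\lambda(1+|x_j|)^{p-2}$. The claim follows from (2.5), because $\|Z\|_\pi\le C(1+|x_j|)^{N-2}$ and $2N-2\le p-2$. ∎

### 2.2. The tied model

Lemma 2.2 is useful only if the units are not too large, and no bound on them is assumed. The next proof bounds the error and the units together. It compares the penalty, which has degree $p$, with error terms of degree $p-1$.

**Theorem 2.3 (every second-order point is accurate).** *Suppose Assumption 1, (2.3), and (2.4) hold, and let $K=2q\mu^2/\sigma$. Every second-order $\lambda$-point of the tied model satisfies*

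$$
\|X-M\|^2\le CK^{8N^2}\lambda.
$$

*In particular, if $\lambda=\delta\le1$ and $r\ge1/\delta$, the mean squared error is at most $CK^{8N^2}\sqrt{n/m}$.*

*Proof.* Rescale the true factors so that $u_{li}$ has mean one for $l\ge2$, and put $\gamma_{li}=u_{li}-\mathbf 1$. Then $\|u_{2i}\|_p\le\mu$ and $\|\gamma_{li}\|_p\le2\mu$. Also $\sum_i\|u_{1i}\|_1\le1$, since this sum is the mean entry of $M$.

Let $d_1,\dots,d_q$ be the basis dual to $u_{11},\dots,u_{1q}$ in their span. Since $\|d_i\|\|u_{1i}\|\le1/\sigma$,

$$
\sum_i\|u_{1i}\|_p\|u_{2i}\|_p\le K,\qquad\sum_i\|d_i\|\|u_{1i}\|_p\|\gamma_{li}\|_p\le K.\tag{2.6}
$$

For $S\subset\{3,\dots,N\}$, let $Z_S$ be obtained from a tensor $Z$ by centering the modes in $S$ and replacing each other mode $l\ge3$ by its average. These operations are mutually orthogonal projections whose sum is the identity. The tensor $X_S$ is the average over $j$ of the terms with index $S$ in (1.2b).

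*Step 1: first-order conditions.* Put $W_S^p=r^{-1}\sum_j\|a_{jS}\|_p^p$. Apply (2.1) to the direction that scales all the vectors $a_{1S},\dots,a_{rS}$. Its $\|\cdot\|_*$-norm is at most $W$, so

$$
|\hat R(X_S)-\lambda W_S^p|\le\lambda W.\tag{2.7}
$$

Scaling the vectors $b_j$, or the vectors $g_{jl}$ for one $l$, gives in the same way

$$
\frac\lambda r\sum_j\|b_j\|_p^p\le\sum_S\hat R(X_S)+\lambda W,\qquad\frac\lambda r\sum_j\|g_{jl}\|_p^p\le\sum_{S\ni l}\hat R(X_S)+\lambda W.
$$

Together with (2.7), these inequalities imply

$$
W^p\le N\sum_SW_S^p+CW.\tag{2.8}
$$

Set $e_S=\|R_S\|^2+\lambda W_S^p$. Since $\|R_S\|^2=\langle R,M_S\rangle-\langle R,X_S\rangle$, it follows from (2.5) and (2.7) that

$$
e_S\le\langle R,M_S\rangle+C\lambda V^{2N}.\tag{2.9}
$$

*Step 2: the empty set.* We have

$$
M_\emptyset=\sum_iu_{1i}\circ u_{2i}\circ\mathbf 1\circ\cdots\circ\mathbf 1.
$$

For every $j$, the $i$th summand is the mixed derivative of $\Phi(x_j)$ with respect to $(a_{j\emptyset},b_j)$ in the directions $(u_{1i},u_{2i})$. Apply Lemma 2.2 and average over $j$. By (2.2) and (2.6),

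$$
|\langle R,M_\emptyset\rangle|\le CK\lambda V^{p-2}.\tag{2.10}
$$

*Step 3: adding one mode.* For $l\ge3$, define a linear map on tensors by

$$
\Delta_l(z_1\circ\cdots\circ z_N)=\langle z_l,\mathbf 1\rangle\sum_i\langle d_i,z_1\rangle\;u_{1i}\circ z_2\circ\cdots\circ\gamma_{li}\circ\cdots\circ z_N,
$$

where $\gamma_{li}$ occupies mode $l$. Its operator norm is at most $K$ by (2.6).

Let $l\in S$ and $S'=S\setminus\{l\}$. The map $\Delta_l$ takes the range of the projection indexed by $S'$ into the range of the one indexed by $S$, and $\Delta_lM_{S'}=M_S$. Hence

$$
\langle R,M_S\rangle=\langle R_S,\Delta_lR_{S'}\rangle+\langle R,\Delta_lX_{S'}\rangle.
$$

Furthermore,

$$
\Delta_lX_{S'}=\frac1r\sum_j\sum_i\langle d_i,a_{jS'}\rangle Z_{ji},
$$

where $Z_{ji}$ is the mixed derivative of $\Phi(x_j)$ with respect to $(a_{jS},g_{jl})$ in the directions $(u_{1i},\gamma_{li})$. This identity holds because the terms $S$ and $S'$ of a unit agree outside modes $1$ and $l$. The direction $\gamma_{li}$ is admissible because it has mean zero.

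Since $|\langle d_i,a_{jS'}\rangle|\le\|d_i\|\,|x_j|$, Lemma 2.2, (2.2), and (2.6) give

$$
\langle R,M_S\rangle\le K\|R_S\|\|R_{S'}\|+CK\lambda V^{p-1}.\tag{2.11}
$$

*Step 4: conclusion.* Let $\eta=CK\lambda V^{p-1}$ with $C$ large enough. Inequalities (2.9)–(2.11) yield

$$
e_\emptyset\le\eta,\qquad e_S\le\tfrac12e_S+\tfrac12K^2e_{S'}+\eta.
$$

As $K\ge2$, induction gives $e_S\le(2K^2)^{|S|}\eta$. Summing over $S$ and using (2.8), we obtain

$$
\|R\|^2+\lambda W^p\le CK^{2N}\lambda V^{p-1}.\tag{2.12}
$$

Because $V^p\le2^{p-1}(1+W^p)$, this forces $V\le CK^{2N}$. Substituting this bound into (2.12) gives $\|R\|^2\le CK^{2Np}\lambda$. ∎

### 2.3. The plain model

The conclusion of Theorem 2.3 fails for the plain model. To see this, set all units but one to zero and minimize over the remaining unit. Since $N\ge3$, all first and second derivatives involving the zero units vanish. The result is a second-order critical point at which $X$ has rank at most one.

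We show that a second-order point far from both $0$ and $M$ must pay a substantial penalty. Decreasing $\lambda$ then decreases the objective by a definite fraction of the error. In this subsection, constants may depend on $N,q,\mu,\sigma$.

**Lemma 2.4 (the penalty controls the error).** *Under Assumptions 1 and 2, (2.3), and (2.4), every second-order $\lambda$-point of the plain model satisfies*

$$
\min\big(\|X\|^2,\|X-M\|^2\big)\le CU,\qquad U=\lambda V^p.
$$

*Proof.* Rescale so that $\|u_{li}\|=1$ and $M=\sum_iw_iu_i$, where $u_i=u_{1i}\circ\cdots\circ u_{Ni}$. Let $(d_{li})_i$ be the basis dual to $(u_{li})_i$ in its span. All the vectors $u_{li}$ and $d_{li}$ have $p$-norm at most $C$.

Fix $l\ge2$, and write $Z(\alpha,\beta)$ for the contraction of $Z$ against $\alpha$ in mode $1$ and $\beta$ in mode $l$. The tensor $X(\alpha',\beta')$ is an average of the outer products of the remaining $N-2$ vectors of each unit. The coefficient of unit $j$ is at most $|x_j|^2\|\alpha'\|\|\beta'\|$ in absolute value. Lemma 2.2 and (2.2) therefore give

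$$
|\langle R(\alpha,\beta),X(\alpha',\beta')\rangle|\le CU\|\alpha\|_p\|\beta\|_p\|\alpha'\|\|\beta'\|.\tag{2.13}
$$

Taking $(\alpha,\beta)=(v_{j1},v_{jl})$ in Lemma 2.2 and averaging also gives $|\langle R,X\rangle|\le CU$.

Let $P_l$ act on modes $1$ and $l$ as the orthogonal projection onto the span of the matrices $u_{1i}\circ u_{li}$. Their Gram matrix $\Gamma$ is the Hadamard product of $\Gamma_1$ and $\Gamma_l$, so $\Gamma\succeq\sigma^2I$ by the Schur product theorem. By (2.13),

$$
|\langle R,P_lX\rangle|=\Big|\sum_{i,k}(\Gamma^{-1})_{ik}\langle R(u_{1i},u_{li}),X(u_{1k},u_{lk})\rangle\Big|\le CU.
$$

Since $P_lM=M$,

$$
\|X-P_lX\|^2=-\langle R,X-P_lX\rangle\le CU.
$$

Next let $Q_l$ act on the same two modes by

$$
\alpha\circ\beta\mapsto\sum_i\langle d_{1i},\alpha\rangle\langle d_{li},\beta\rangle\,u_{1i}\circ u_{li}.
$$

This map has norm at most $C$ and satisfies $Q_lP_l=P_l$. Hence $\|X-Q_lX\|\le C\sqrt U$, and telescoping gives $\|X-Q_2\cdots Q_NX\|\le C\sqrt U$. Because $\langle d_{1i},u_{1k}\rangle=0$ for $i\ne k$, the range of $Q_2\cdots Q_N$ lies in the span of $u_1,\dots,u_q$. Thus, for some scalars $z_i$,

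$$
X=\sum_iz_iu_i+\Xi,\qquad R=\sum_i(w_i-z_i)u_i-\Xi,\qquad\|\Xi\|\le C\sqrt U.\tag{2.14}
$$

Choose $i$ maximizing $|w_i-z_i|$ and $k$ maximizing $|z_k|$, and call the maxima $e$ and $z$. Apply (2.13) with $l=2$, $(\alpha,\beta)=(d_{1i},d_{2i})$, and $(\alpha',\beta')=(d_{1k},d_{2k})$. Since $\prod_{l\ge3}\langle u_{li},u_{lk}\rangle\ge\sigma^{N-2}$, we get

$$
ez\le CU+C\sqrt U\,(e+z).
$$

It follows that $\min(e,z)\le C\sqrt U$, and (2.14) proves the lemma. ∎

Let $\bar y=\mathbb E_my$, let $x^{-1}$ be the point all of whose entries equal $\bar y^{1/N}$, and put $\lambda_k=2^{-k}$.

**Theorem 2.5 (continuation avoids the bad points).** *Suppose Assumptions 1 and 2 and (2.3) hold, and $\lambda_J\ge\max(\delta,1/r)$. For $k=0,\dots,J$, let $x^k$ be any second-order $\lambda_k$-point of the plain model such that*

$$
F_{\lambda_k}(x^k)\le F_{\lambda_k}(x^{k-1})+\bar y^2\lambda_k/16.\tag{2.15}
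$$

*Then $\|X(x^J)-M\|^2\le C\lambda_J^\theta$, where $C$ and $\theta>0$ depend only on $N,q,\mu,\sigma$.*

*Proof.* We first exclude the alternative that $X$ is near zero. Direct calculation gives

$$
F_1(x^{-1})=\tfrac12\mathbb E_my^2-\tfrac12\bar y^2+\tfrac14\bar y^4\le\tfrac12\mathbb E_my^2-\tfrac14\bar y^2.
$$

Decreasing $\lambda$ cannot increase $F_\lambda$, and the allowances in (2.15) sum to at most $\bar y^2/8$. Hence

$$
F_{\lambda_k}(x^k)\le\tfrac12\mathbb E_my^2-\bar y^2/8.\tag{2.16}
$$

Evaluate $X,R,W,V,U$ at $x^k$, with $\lambda=\lambda_k$. Inequality (2.16) implies $\mathbb E_m[yX]\ge\bar y^2/8$. By (2.3), $\bar y^2\ge\sigma^2-2\delta$. Using (2.3) again and $\|M\|\le1$, we find

$$
\|X\|\ge\langle M,X\rangle\ge\sigma^2/8-CU.
$$

If the minimum in Lemma 2.4 is $\|X\|^2$, then $U$ is bounded below by a positive constant. In that case $\|R\|^2\le2+2\|X\|^2\le CU$. Therefore, in both cases,

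$$
\|R\|^2\le CU.\tag{2.17}
$$

Define the penalty and the shifted objective by

$$
\Pi_k=\lambda_kW^p/p,\qquad G_k=F_{\lambda_k}(x^k)-\tfrac12\mathbb E_my^2+\tfrac12\|M\|^2.
$$

By (2.3) and Young's inequality, which applies because $2N<p$,

$$
\big|G_k-\tfrac12\|R\|^2-\Pi_k\big|\le C\lambda_kV^{2N}\le\Pi_k+C\lambda_k.
$$

Combining this with (2.17), we obtain a constant $C_1\ge2$ such that

$$
\tfrac12\|R\|^2-C\lambda_k\le G_k\le C_1(\Pi_k+\lambda_k).\tag{2.18}
$$

Halving $\lambda_k$ lowers the objective at $x^k$ by $\Pi_k/2$. Thus (2.15) and (2.18) give

$$
G_{k+1}\le G_k-\tfrac12\Pi_k+\lambda_k\le\rho\,G_k+\tfrac32\lambda_k,\qquad\rho=1-\frac1{2C_1}\in[\tfrac34,1).
$$

Since $G_0\le1$ by (2.16), summing the recursion gives $G_k\le7\rho^k$. The left inequality in (2.18) completes the proof, with $\theta=\log_2(1/\rho)$. ∎

*Remark 2.2.* Nonnegativity and incoherence alone are unlikely to suffice. For sign vectors $s_l$ and $0<\beta<1$, the tensor $\frac12(1+\beta\,s_1\circ\cdots\circ s_N)$ is the average of

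$$
\tfrac12(\mathbf 1+\beta^{1/N}\epsilon_1s_1)\circ\cdots\circ(\mathbf 1+\beta^{1/N}\epsilon_Ns_N)
$$

over the sign patterns with $\prod_l\epsilon_l=1$. It satisfies Assumption 1 except for the condition on $\Gamma_1$. Completing it from binary observations is the noisy $N$-XOR problem, which is conjectured to be hard well below $n^{N/2}$ samples; compare [3].

*Remark 2.3.* The unpenalized sign-constrained model has spurious local minima at every width $r\ge2$, even under Assumption 1 with full observation. Take $n=2$, $N=3$, and let $M(i,j,k)$ equal $2/3$ if $i=j$ and $1/3$ otherwise. Let the first component be the best rank-one approximation, which is the constant $1/2$. Give every other component the factors $(e_1,e_2,0)$, where $e_1,e_2$ are the coordinate vectors. The residual is strictly negative on the fiber $(1,2,\cdot)$. At nearby feasible points, the extra components therefore have nonpositive inner product with the residual of the first component and cannot lower the loss. The global minimum, however, is zero.

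## 3. Convergence and recovery

We now show that Algorithm 1 reaches the points studied in section 2. The proof of the following theorem is in Appendix A.

**Theorem 3.1 (convergence to a second-order critical point).** *Consider either model, with any sample and any $\lambda>0$. Let $\mathcal L$ be a sublevel set of $F_\lambda$, and let $L$ exceed the spectral norms of all block Hessians $\nabla^2_{ll}f$ on $\mathcal L$. For every start in $\mathcal L$, Algorithm 1 never increases $F_\lambda$ and converges to a critical point. For almost every start in $\mathcal L$, the limit is a second-order critical point.*

For the plain model, Algorithm 1 is run in stages.

---

**Algorithm 2.** BCD with continuation for the plain model.

1. Set every entry of $x^{-1}$ to $\bar y^{1/N}$.
2. For $k=0,\dots,J$:
   - Draw a point uniformly from a ball around $x^{k-1}$ on which $F_{\lambda_k}\le F_{\lambda_k}(x^{k-1})+\bar y^2\lambda_k/16$.
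   - Run Algorithm 1 on $F_{\lambda_k}$ from this point, with $L$ as in Theorem 3.1 for that sublevel set. Let $x^k$ be the first iterate satisfying (2.1).
3. Return $X(x^J)$.

---

**Theorem 3.2 (recovery from nearly linearly many entries).** *Fix $N,q,\mu,\sigma$ and $\varepsilon\in(0,1)$. In each case below, the model parameters and a constant $B$ can be chosen independently of $n$ so that, for $m\ge Bn\log n$, the stated conclusion holds with probability at least $1-1/n$ over the sample.*

1. *Under Assumption 1, for the tied model and any $\mathcal L,L$ as in Theorem 3.1, Algorithm 1 converges from almost every start in $\mathcal L$ to a point with $\|X-M\|^2\le\varepsilon$. For fixed $N$, both $r$ and $B$ are polynomial in $q,\mu,1/\sigma,1/\varepsilon$.*
2. *Under Assumptions 1 and 2, Algorithm 2 terminates almost surely and returns a tensor with $\|X-M\|^2\le\varepsilon$. For fixed $N,q,\mu,\sigma$, both $r$ and $B$ are polynomial in $1/\varepsilon$.*

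*Proof.* In part 1, choose $\lambda\le1$ so that the bound of Theorem 2.3 is at most $\varepsilon$. In part 2, choose the smallest $J$ for which $\lambda_J<\sigma$ and the bound of Theorem 2.5 is at most $\varepsilon$, and set $\lambda=\lambda_J$. In both cases, take $r=\lceil1/\lambda\rceil$ and $B=C(N)\lambda^{-2}$, so that Lemma 2.1 applies and $\delta\le\lambda$. Assume that (2.3) holds.

Part 1 follows from Theorems 2.3 and 3.1. For part 2, note that $\bar y\ge\sigma-\delta>0$, so the balls in Algorithm 2 exist. By Theorem 3.1, each run almost surely converges to a second-order critical point. By continuity, it satisfies (2.1) after finitely many cycles. Descent gives (2.15), so Theorem 2.5 applies. ∎

*Remark 3.1.* Theorem 3.2 does not bound the number of BCD cycles. Points satisfying (2.1) can nevertheless be found in polynomial time for fixed $N$. Within unit distance of the set $\{F_\lambda\le1\}$, the parameters and the first three derivatives of $F_\lambda$ are polynomially bounded in $n,r,1/\lambda$. If (2.1) fails at a point of this set, a gradient step or a negative curvature step lowers $F_\lambda$ by an inverse polynomial amount. Theorems 2.3 and 2.5 apply equally to points found this way.

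## 4. Conclusions

For incoherent nonnegative tensors satisfying the stated conditioning assumptions, local minimization of a penalized least squares objective achieves any fixed accuracy from $O(n\log n)$ entries. The plain CP model does so with continuation, under an additional overlap condition and a lower bound on the mean entry. In the tied model, every second-order critical point is accurate. The constants have not been optimized. Exact recovery from noiseless entries, extrapolated updates, and recovery by the sign-constrained algorithm from a random start are not settled by this analysis.

## Appendix A. Proofs of Lemma 2.1 and Theorem 3.1

### A.1. Proof of Lemma 2.1

Since $\|zz'\|_{2N}\le\|z\|_p\|z'\|_p$ and $\|z\|_{2N}\le\|z\|_p$, it suffices to bound $|(\mathbb E_m-\mathbb E)h|$ uniformly over

$$
h(\mathbf i,y)=y^e\prod_lz_l(i_l),\qquad\|z_l\|_{2N}\le1,
$$

for each $e\in\{0,1\}$. Each such function has variance at most one. For $s^2\ge8/m$, the symmetrization inequality [17, Lemma 2.3.7] gives

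$$
\mathbb P\Big(\sup_h|(\mathbb E_m-\mathbb E)h|>s\Big)\le4\,\mathbb P\Big(\sup_h\Big|\frac1m\sum_t\epsilon_th(\mathbf i_t,y_t)\Big|>\frac s4\Big),\tag{A.1}
$$

where the $\epsilon_t$ are independent uniform signs.

By Chernoff's bound, except with probability $Nn\exp(-m/(3n))$, every index value occurs at most $2m/n$ times in each mode. Condition on such a sample. Hölder's inequality gives

$$
\mathbb E_mh^2\le\prod_l(\mathbb E_mz_l^{2N})^{1/N}\le2.
$$

The unit ball of $\|\cdot\|_{2N}$ has a $1/(2N)$-net with at most $(4N+1)^n$ points. The signed average in (A.1) is $N$-linear in $(z_1,\dots,z_N)$, so its supremum is at most twice its maximum over the product of these nets. By Hoeffding's inequality, the right side of (A.1) is at most

$$
4Nn\exp\Big(-\frac m{3n}\Big)+8(4N+1)^{Nn}\exp\Big(-\frac{ms^2}{256}\Big).
$$

For $s=C_0\sqrt{n/m}$ and $C_0$ large enough, this is at most $1/(2n)$. A union bound over $e$ finishes the proof. ∎

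### A.2. Proof of Theorem 3.1

The penalty makes $\mathcal L$ compact. Since $f$ is quadratic in each block, $\nabla^2_{ll}f$ does not change during an update of block $l$. The choice of $L$ therefore ensures descent at every update, and all intermediate points remain in $\mathcal L$.

The function $F_\lambda$ is a polynomial and so has the Kurdyka–Łojasiewicz property. For such objectives, bounded prox-linear sequences with a constant $L$ above the block Lipschitz constants converge to a critical point; see [20, Theorem 2.8] or [4, Theorem 1].

Let $\mathcal G$ be the map performing one cycle. The proximal map $(I+\nabla h_l/L)^{-1}$ is real analytic by the inverse function theorem, and hence so is $\mathcal G$. The Jacobian of one block update is block triangular. Its only nonidentity diagonal block is

$$
(LI+\nabla^2h_l)^{-1}(LI-\nabla^2_{ll}f),
$$

which is invertible on $\mathcal L$. Thus the analytic function $\det D\mathcal G$ vanishes only on a null set, and preimages of null sets under $\mathcal G$ are null.

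Let $\bar x\in\mathcal L$ be a critical point whose Hessian $H$ has a negative eigenvalue. Write

$$
H=H_-+H_-^\top+D_f+D_h,
$$

where $H_-$ is strictly block lower triangular and $D_f,D_h$ are the block diagonal Hessians of the loss and the penalty. Linearizing the optimality conditions of (1.3) shows that $v^+=D\mathcal G(\bar x)v$ satisfies

$$
A(v^+-v)=-Hv,\qquad A=LI+D_h+H_-.
$$

Put $Q(v)=v^\top Hv$ and $d=v^+-v$. Since $A+A^\top-H=2LI+D_h-D_f\succeq LI$,

$$
Q(v^+)=Q(v)-d^\top(A+A^\top-H)d\le Q(v)-c\|Hv\|_F^2
$$

for some $c>0$. Also $\|Hv\|_F^2\ge\nu|Q(v)|$, where $\nu$ is the smallest absolute value of a nonzero eigenvalue of $H$. If $Q(v)<0$, then $Q(v^+)\le(1+c\nu)Q(v)$. The iterates of such a vector grow exponentially, so $D\mathcal G(\bar x)$ has an eigenvalue of modulus greater than one.

The center-stable manifold theorem [16, Theorem III.7] applies to a local diffeomorphism at such a fixed point. It provides a neighborhood of $\bar x$ in which the points whose forward orbits never leave lie in a submanifold of positive codimension. Countably many such neighborhoods cover all critical points in $\mathcal L$ with a negative Hessian eigenvalue.

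Any orbit converging to one of these points eventually lies in one of the corresponding submanifolds. Its start therefore belongs to a countable union of iterated preimages of null sets, which is null. ∎
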